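\documentclass[amsmath,amsfonts,amssymb]{revtex4}

\newcommand{\s}{\sigma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cH}{{\cal H}}
\newcommand{\cM}{{\cal M}}
\newcommand{\cS}{{\cal S}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{pf}{\par\noindent{\it Proof.}}{\hfill$\Box$\par\medskip}

\begin{document}
\title{Divergence of the Spin-Glass Susceptibility in the Two-Dimensional $\pm J$ Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the spin-glass susceptibility of the Edwards-Anderson
model with independent $\pm J$ couplings, on the square and on the
triangular lattice, diverges when the temperature goes to zero and the
size goes to infinity, in any order. The result holds for every
concentration $0<p<1$ of negative bonds and for free, periodic or
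fixed boundary conditions. It extends to couplings that take finitely
many odd integer values, each with both signs. Thus these models are
not paramagnetic at zero temperature, in spite of their degeneracy and
in contrast with the plaquette approximation of the replica Cluster
Variational Method on the square lattice.

The divergence comes from a geometrical property of every
translation-invariant random ground state of these models. Either
there is an infinite path on which the expected number of unsatisfied
bonds is finite, or every plaquette is surrounded by infinitely many
circuits that carry at most one unsatisfied bond. The proof combines a
covariant solution of the dual of the ground-state problem, a parity
argument and an Imry-Ma argument. It gives no rate of divergence, and
it does not decide whether the susceptibility is finite at all
positive temperatures.
\end{abstract}

\maketitle

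\section{Introduction}

Two statements summarize the accepted picture of the two-dimensional
Edwards-Anderson model: there is no spin-glass order at positive
temperature, and correlations become long-ranged as the temperature
goes to zero. With continuous couplings the second statement is
elementary at $T=0$, because a finite sample has a single pair of
ground states. With $\pm J$ couplings the ground states have an
extensive entropy, and the average over them could destroy the
correlations. This does happen in other frustrated models. The kagome
antiferromagnet has exponentially decaying correlations at $T=0$
\cite{Suto}, and quantized couplings on Migdal-Kadanoff lattices have a
stable paramagnetic fixed point at zero temperature \cite{AMMP}.

On the square lattice, numerical work has long indicated that the $\pm
J$ model is not of this kind. Its ground states contain large rigid
clusters \cite{BMRU,Hart}. Its correlations at $T=0$ were first
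described by a power law \cite{MB,PB} and more recently by true
long-range order \cite{JLMM,THM}. To our knowledge it had not been
proved even that they fail to decay exponentially. The closest exact
statement we know is that the domain-wall energy cannot vanish on a
torus of odd side \cite{AMMP}, and this does not bound any bulk
correlation. The rigorous work on the number of ground states
\cite{NS} concerns continuous couplings.

The question arises in a sharp form in the replica Cluster Variational
Method (CVM) of Rizzo, Lage-Castellanos, Mulet and Ricci-Tersenghi
\cite{RLMR}. On the square lattice their plaquette approximation has a
paramagnetic solution that appears stable down to $T=0$ and gives a
good ground-state energy. They asked whether this solution has a
critical point at $T=0$, and argued that it does not: the fourth
derivative of the free energy with respect to the field grows only as
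$T^{-3}$, which does not require a divergent spin-glass
susceptibility. In this paper we prove that the susceptibility of the
actual model does diverge.

The idea of the proof can be read off their message equation. At $T=0$
the message $U$ from a plaquette to one of its bonds satisfies
\begin{equation}
|U|=\min_{k=1,2,3}|U_k+J_k| ,
\end{equation}
where the $U_k$ come from three adjacent plaquettes. If the $U_k$ are
even then $U$ is odd, and vice versa. Hence the equation preserves an
assignment of even messages to the black plaquettes of the
checkerboard and odd messages to the white ones. It also preserves the
opposite assignment, and the homogeneous solution of Ref.~\cite{RLMR}
mixes the two parities. We show that an exact paramagnet would carry a
parity variable of this type. By symmetry this variable cannot select
a colour. The only remaining possibility is a phase with a conserved
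charge, as in the fully frustrated model, and in two dimensions that
phase is incompatible with the disorder.

In section \ref{model} we state the results and show that the
divergence follows from a property of the ground states. In section
\ref{packing} we introduce the dual of the ground-state problem. In
section \ref{para} we assume that the model is paramagnetic and derive
the conserved charge. In section \ref{instab} we compute the response
to a change of the disorder and reach a contradiction. Two
constructions, of the covariant dual solution and of a flow, are
postponed to appendices \ref{appA} and \ref{appB}.

Several of our tools are classical. The description of planar ground
states by frustrated plaquettes and matchings is due to
Refs.~\cite{Toul,BMRU}, and the duality to Edmonds and Johnson
\cite{EJ}. The role of parity in this duality on bipartite graphs was
discovered by Seymour and Seb\H{o} \cite{Sey,Sebo}, and uncrossing is
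a standard technique \cite{Sch}. The last step is a version of the
argument of Imry and Ma \cite{IM} and Aizenman and Wehr \cite{AW}. A
similar comparison of fluctuations with a boundary term limits
invariant matchings of random points in the plane \cite{HPPS}.

\section{The Model and the Results}
\label{model}

\subsection{Statements}

We consider the Hamiltonian $-\sum_{\langle ij\rangle}J_{ij}\s_i\s_j$
on the square or the triangular lattice, under the following
assumption.

\begin{itemize}
\item[(A)] The couplings are independent and identically
  distributed. Their support is a finite set of odd integers that is
  invariant under $J\to-J$.
\end{itemize}
The distribution itself need not be symmetric. The main example is
$J=-1$ with probability $p$ and $J=1$ with probability $1-p$, for any
$0<p<1$. We write $\PP$ and $\EE$ for the disorder, $w_e=|J_e|$, and
$W$ for the largest value of $w_e$. For a function $f$ and a set $A$
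we put $f(A)=\sum_{e\in A}f_e$. Constants $C$ depend only on the
lattice and on $W$, unless we say otherwise.

The {\it box} $\Lambda_L$ is the set of plaquettes of a closed
parallelogram of side $L$ spanned by two nearest-neighbour directions.
Its sites and bonds are $V_L$ and $E_L$. The boundary conditions may
be free, periodic or fixed, and fixed boundary spins may depend on the
couplings. Brackets $\langle\cdot\rangle$ denote the Gibbs average at
temperature $T$, which at $T=0$ is the uniform average over the
configurations of minimal energy. The spin-glass susceptibility is
\begin{equation}
\chi_{SG}(T,L)=\frac{1}{|V_L|}\sum_{i,j\in V_L}\EE\,\langle\s_i\s_j\rangle^2 .
\end{equation}

\begin{theorem}
\label{thm1}
Assume (A), on the square or the triangular lattice. Let $L_n\to\infty$
and $0\le T_n\to0$ be arbitrary sequences, with any of the above
boundary conditions for each $n$. Then for every $0\le\rho<1$
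\begin{equation}
\frac{1}{|V_{L_n}|}\sum_{i,j\in V_{L_n}}
\PP\big(|\langle\s_i\s_j\rangle|>\rho\big)\longrightarrow\infty .
\label{main}
\end{equation}
In particular $\chi_{SG}(T_n,L_n)\to\infty$.
\end{theorem}

Since the sequences are arbitrary, the thermodynamic limit may be
taken first. Each correlation is at most one, so half of $\chi_{SG}$
comes from distances at least of order $\chi_{SG}^{1/2}$, and the
second-moment correlation length also diverges. For a symmetric
distribution and free boundary conditions, gauge invariance gives
$T^3\partial_H^4f|_{H=0}=6\chi_{SG}-4$, where $f$ is the average free
energy per spin in a uniform field $H$. In that case the fourth
derivative considered in Ref.~\cite{RLMR} grows strictly faster than
$T^{-3}$.

We now pass to infinite volume. A configuration is a {\it ground
state} if no flip of finitely many spins lowers its energy. An {\it
invariant ground state} is a translation-invariant joint law $\nu$ of
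$(J,\s)$, with marginal $\PP$ on $J$, under which $\s$ is almost surely
a ground state. Let $F=\{\langle ij\rangle:J_{ij}\s_i\s_j<0\}$ be the
set of unsatisfied bonds, and put
\begin{equation}
m_e=\nu(e\in F\,|\,J),\qquad G_{ij}=\nu(\s_i\s_j\,|\,J) ,
\end{equation}
where the second expression is a conditional expectation. A {\it
circuit} is a closed self-avoiding path of bonds. We call it {\it
tight} if, conditionally on $J$, it almost surely contains at most one
bond of $F$.

\begin{theorem}
\label{thm2}
Assume (A), on the square or the triangular lattice, and let $\nu$ be
an invariant ground state. Then at least one of the following events
has probability one:
\begin{itemize}
\item[(i)] there is an infinite self-avoiding path $P$ with
  $m(P)<\infty$;
\item[(ii)] every plaquette is surrounded by infinitely many tight
  circuits.
\end{itemize}
Consequently $\sum_j\PP(|G_{0j}|>\rho)=\infty$ for every $0\le\rho<1$.
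\end{theorem}

In particular $\EE\,G_{0j}^2$ is not $O(|j|^{-2-\epsilon})$ for any
$\epsilon>0$.

\subsection{From circuits to correlations}

We first deduce the last statement of Theorem \ref{thm2} from the
alternative (i)--(ii). Let $N(i)$ be the number of sites $j$ with
$|G_{ij}|>\rho$, and suppose that $\EE N(0)<\infty$. Fix
$0<\eta<(1-\rho)/2$. If $i$ and $j$ are joined by a path $P$ with
$m(P)\le\eta$, then all the bonds of $P$ are satisfied with conditional
probability at least $1-\eta$. Hence $|G_{ij}|\ge1-2\eta>\rho$. In case
(i) a tail of the infinite path would give a site with $N=\infty$, so
(i) has probability zero.

A tight circuit $\gamma$ has $m(\gamma)\le1$. Its sites can therefore
be divided into at most $k=\lceil1/\eta\rceil+1$ arcs, each with
$m\le\eta$. If $\gamma$ has between $2^s$ and $2^{s+1}$ sites, then at
least $2^s/k$ of them have $N\ge2^s/k$. If it also surrounds a given
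plaquette, these sites lie within distance $C2^s$ of that plaquette.
By Markov's inequality, such a circuit exists with probability at most
\[
Ck\,2^s\,\PP\big(N(0)\ge2^s/k\big).
\]
This is summable in $s$, so (ii) also has probability zero. The
contradiction shows that $\EE N(0)=\infty$.

\medskip\noindent{\it Proof of Theorem \ref{thm1} from Theorem
\ref{thm2}.} Take the joint law of $(J,\s)$ in the $n$-th system and
translate a uniformly chosen site to the origin; call the result
$\nu_n$. Every subsequence has a further subsequence that converges
locally to a translation-invariant law $\nu$ with marginal $\PP$. The
Gibbs probability that flipping a given finite set lowers the energy is
at most $e^{-2/T_n}$, so $\nu$ is an invariant ground state.

Let $\psi(x)=\max(|x|-\rho,0)$, fix a site $j$, and let $B$ be a finite
set of bonds. By Jensen's inequality, along the subsequence,
\[
\liminf_n\frac1{|V_{L_n}|}\sum_i\EE\,\psi(\langle\s_i\s_{i+j}\rangle)
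\ \ge\ \lim_n\EE\,\psi\big(\nu_n(\s_0\s_j|J_B)\big)
=\EE\,\psi\big(\nu(\s_0\s_j|J_B)\big).
\]
As $B$ increases to the whole lattice the last term tends to
$\EE\psi(G_{0j})$. The sum of these limits over $j$ is infinite, by
Theorem \ref{thm2} with a threshold between $\rho$ and $1$. Since
$\psi(x)\le1\{|x|>\rho\}$ on $[-1,1]$, eq.~(\ref{main}) follows.
\hfill$\Box$\medskip

It remains to prove the alternative (i)--(ii). Let $\Gamma$ be the
group of all symmetries of the lattice. The average $\bar\nu$ of $\nu$
over the point group is $\Gamma$-invariant, and $\nu(\cdot|J)$ is at
most a constant times $\bar\nu(\cdot|J)$. Thus (i) and (ii) for
$\bar\nu$ imply the same events for $\nu$. From now on we assume that
$\nu$ is $\Gamma$-invariant. A family of measurable functions of $J$ is
called {\it covariant} if it commutes with the action of $\Gamma$; the
family $m_e$ is an example.

\section{Frustration and Packings of Circuits}
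\label{packing}

We regard each bond also as an edge of the dual graph, joining two
plaquettes. For a set $X$ of plaquettes, $\delta X$ is the set of
bonds with exactly one end in $X$. For a set $A$ of bonds, $\partial A$
is the set of plaquettes that are ends of an odd number of bonds of
$A$. Let $\Phi=\Phi(J)$ be the set of frustrated plaquettes, those
around which the product of the couplings is negative. Every spin
configuration has $\partial F=\Phi$, and its energy is $2w(F)$ up to a
constant. A finite set $X$ is {\it odd} if $|X\cap\Phi|$ is odd. This
is equivalent to $|F\cap\delta X|$ being odd. The set of plaquettes
enclosed by a circuit is called a {\it disc}. A disc and its
complement are both connected in the dual graph.

On both lattices the plaquettes can be given colours $c(u)\in\{0,1\}$
so that each bond has one end of each colour. Since all the $w_e$ are
odd, every finite set of bonds satisfies
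\begin{equation}
w(A)\equiv\sum_{u\in\partial A}c(u)\pmod 2 .
\label{parity}
\end{equation}
Some elements of $\Gamma$ exchange the colours: a unit translation of
the square lattice, and a rotation by $60^\circ$ of the triangular one.
The translations that preserve the colours form a subgroup $\Gamma_0$,
whose action on $\PP$ is mixing.

For a box $\Lambda=\Lambda_L$ define
\begin{equation}
\tau_\Lambda(J)=\min\{w(A):A\subset E_L,\ \partial A\cap\Lambda=\Phi\cap\Lambda\}.
\end{equation}
The box is simply connected, so each such $A$ is the set of
unsatisfied bonds of a spin configuration on $V_L$. Hence
$\tau_\Lambda$ determines the ground-state energy with free boundary
conditions. Reversing the signs of the couplings along a dual path
$\pi\subset E_L$ changes $\Phi$ only at the two ends of $\pi$, and
changes $\tau_\Lambda$ by at most $w(\pi)$.

The theorem of Edmonds and Johnson \cite{EJ,Sch}, applied to the dual
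graph with the exterior of $\Lambda$ contracted to a point, states that
\begin{equation}
\tau_\Lambda(J)=\max\Big\{\sum_Xy_X:\ y_X\ge0,\ \
\sum_{X:\,e\in\delta X}y_X\le w_e\ \text{ for all }e\in E_L\Big\},
\label{EJ}
\end{equation}
where $X$ runs over the odd subsets of $\Lambda$. We need a solution of
this dual problem on the whole lattice that is a function of the
couplings alone and respects all the symmetries.

\begin{proposition}
\label{dual}
There is a covariant family $y_X(J)\ge0$, indexed by discs, with the
following properties almost surely. Call $X$ {\rm active} if $y_X>0$,
and let $\ell_e=\sum_{X:e\in\delta X}y_X$.
\begin{itemize}
\item[(a)] $\ell_e\le w_e$ for all $e$, with equality if $m_e>0$.
\item[(b)] Every active disc $X$ is odd and has $m(\delta X)=1$.
\item[(c)] Any two active discs are disjoint or nested.
\end{itemize}
\end{proposition}

The proof is in appendix \ref{appA}. We call a bond {\it allowed} if
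$m_e>0$. Given $J$, almost every $F$ consists of allowed bonds and
satisfies $\partial F=\Phi$. By (b) it also has exactly one bond on the
boundary of each active disc, so these boundaries are tight circuits.
We call any $F$ with these three properties {\it regular}. Every
allowed bond belongs to some regular $F$.

An active disc $X$ is a {\it boundary disc} of $\Lambda$ if
$X\not\subset\Lambda$ and $\delta X$ meets $E_L$. Its circuit then
passes through one of the $4L$ boundary sites of the box, so (a) gives
\begin{equation}
\sum_{X\text{ boundary disc}}y_X\le CL .
\label{bdry}
\end{equation}

\section{The Paramagnetic Phase}
\label{para}

The events (i) and (ii) are translation invariant, so each has
probability zero or one. In this section and the next we suppose that
both have probability zero. Then, almost surely:
\begin{itemize}
\item[(P1)] for every site $i$ and every $K<\infty$, only finitely many
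  self-avoiding paths $P$ starting at $i$ have $m(P)\le K$;
\item[(P2)] every plaquette is surrounded by only finitely many tight
  circuits.
\end{itemize}
Property (P1) follows from the failure of (i) by K\"onig's lemma. The
failure of (ii) gives (P2) for one plaquette. A circuit that separates
this plaquette from another one meets a fixed dual path between them,
and by (P1) only finitely many tight circuits do so. This gives (P2)
for all plaquettes.

\subsection{The cluster of allowed bonds}

\begin{lemma}
The allowed bonds form exactly one infinite cluster $\cH$ in the dual
graph.
\end{lemma}

\begin{pf}
Suppose all clusters are finite. The union of those that meet a given
box is then finite and connected. Its outer boundary is a circuit with
$m=0$ that surrounds the box. This holds for every box, which
contradicts (P2).

Suppose that $\cH$ and $\cH'$ are distinct infinite clusters. The bonds
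of $\delta\cH$ have $m=0$, and every site meets an even number of
them. By (P1) they form finite connected components, so they decompose
into circuits. A dual path from $\cH$ to $\cH'$ crosses $\delta\cH$ an
odd number of times, so one of these circuits separates its two ends.
No allowed bond crosses that circuit. It therefore encloses one of the
two clusters, which is impossible.
\end{pf}

By (P2) each plaquette lies in finitely many active discs. Put
\begin{equation}
a(u)=\sum_{X\ni u}y_X .
\end{equation}
A {\it cell} is a maximal active disc that meets $\cH$. For the moment,
a plaquette of $\cH$ that lies in no active disc is also counted as a
cell; we will see that there are none. The cells are disjoint and cover
$\cH$. Every active disc lies inside a cell or is disjoint from all of
them.

Every allowed bond that leaves a cell $D$ belongs to $\cH$. This is
clear for a single plaquette of $\cH$, so let $D$ be active. Let $A$ be
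the set of allowed bonds of $\delta D$ that belong to $\cH$. It is not
empty, since $\cH$ is infinite and connected. For regular $F$ the number
$|F\cap A|$ is at most one, and its parity is that of
$|D\cap\cH\cap\Phi|$. It equals one for some regular $F$, hence for all
of them. So no regular $F$ uses a bond of $\delta D\setminus A$, as
claimed.

We call the allowed bonds that leave a cell {\it links}, and their ends
{\it ports}. Each link joins two cells, and the graph of cells and links
is connected. No active disc contains both ends of a link $e=uv$, so
Proposition \ref{dual}(a) gives
\begin{equation}
a(u)+a(v)=w_e .
\label{link}
\end{equation}
In particular $a\le W$ at every port.

\subsection{The conserved charge}

\begin{proposition}
\label{charge}
Almost surely every cell is an active disc, and the cells have signs
$\pm$ such that:
\begin{itemize}
\item[(a)] at every port $u$ of a cell of sign $\pm$ one has
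  $a(u)+c(u)\equiv\pm\frac12\pmod2$;
\item[(b)] every link joins cells of opposite signs.
\end{itemize}
\end{proposition}

\begin{pf}
We first show that $a(u)+c(u)$ modulo $2$ is the same at all ports $u$
of a cell $D$. We may assume that $D$ is active. Let $e$ be a link with
end $u\in D$. Choose a regular $F^e$ containing $e$, and let $A^D_e$ be
the set of its bonds with both ends in $D$. Since $e$ is the only bond
of $F^e$ leaving $D$,
\begin{equation}
\partial A^D_e=(\Phi\cap D)\,\triangle\,\{u\}.
\label{inner}
\end{equation}
Each active $X\subset D$ has exactly one bond of $F^e$ on its boundary.
That bond is $e$ if $u\in X$, and it lies in $A^D_e$ otherwise. The
bonds of $A^D_e$ have $\ell=w$, and only discs inside $D$ contribute to
their $\ell$. Therefore
\[
\sum_{X\subset D}y_X=a(u)+w(A^D_e).
\]
By eqs.~(\ref{parity}) and (\ref{inner}),
\[
a(u)+c(u)\equiv\sum_{X\subset D}y_X+\sum_{x\in\Phi\cap D}c(x)\pmod 2 .
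\]
The right-hand side does not depend on the port. Call it
$\theta(D)\in\mathbb R/2\mathbb Z$.

If a link $e=uv$ joins $D$ and $D'$, eq.~(\ref{link}) gives
\[
\theta(D)+\theta(D')\equiv w_e+1\equiv0\pmod2 .
\]
The graph of cells is connected, so there is a single number
$t(J)\in[0,1]$ such that $\theta\equiv\pm t$ on all cells. It is
invariant under $\Gamma_0$, hence almost surely constant. A symmetry
that exchanges the colours preserves $a$ and adds $1$ to $\theta$, so it
changes $t$ into $1-t$. It also preserves $\PP$. Therefore $t=1/2$.

This proves (a) and (b). A plaquette of $\cH$ in no active disc would be
a port with $a=0$, which (a) excludes.
\end{pf}

Thus every regular $F$ matches the positive cells perfectly with the
negative cells. Ports inherit the sign of their cell. The functions $a$
and the signs are measurable functions of $J$ that commute with
$\Gamma_0$.

Nothing so far used the possibility of reversing the sign of a
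coupling. Indeed the structure we have found is realized in the
triangular antiferromagnet, where the cells are the two kinds of
triangles and $a=1/2$. We now show that it cannot survive the disorder.

\section{The Instability of the Paramagnetic Phase}
\label{instab}

We compute the change of $\tau_\Lambda$ when the frustration is reversed
at a set $S$ of ports. In this section $J^S$ denotes any couplings with
the same absolute values as $J$ and with $\Phi(J^S)=\Phi(J)\triangle
S$. The next two lemmas hold for almost every $J$, simultaneously for
all boxes and all sets $S$.

\subsection{Charged perturbations}

\begin{lemma}
\label{lower}
If $S\subset\Lambda=\Lambda_L$ consists of ports of the same sign, then
\begin{equation}
\tau_\Lambda(J^S)\ge\tau_\Lambda(J)-a(S)+\tfrac12|S|-CL .
\end{equation}
\end{lemma}

\begin{pf}
Fix a regular $F$, and let $f_X$ be its unique bond on the boundary of
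the active disc $X$. For a set $P$ of bonds put $w_F(P)=w(P\setminus
F)-w(P\cap F)$. Proposition \ref{dual}(a) gives
\[
w_F(P)\ge\sum_Xy_X\big(|P\cap\delta X|-2\cdot1\{f_X\in P\}\big).
\]
Let $P$ be a dual trail, that is, a walk with no repeated bond. The
bracket is at least $-1$. It is negative only if $f_X\in P$ and $X$
contains exactly one end of $P$. Hence $w_F(P)\ge0$ for closed trails,
and for open trails
\begin{equation}
w_F(P)\ge-\sum_Xy_X\,1\{f_X\in P,\ X\text{ contains exactly one end of }P\}.
\label{trail}
\end{equation}

Let $A$ attain the minimum in $\tau_\Lambda(J^S)$. Decompose
$A\triangle(F\cap E_L)$ into closed trails and open trails that pair its
vertices of odd degree. These vertices are the elements of $S$ and at
most $4L$ plaquettes outside $\Lambda$. We have
\[
\tau_\Lambda(J^S)=w(F\cap E_L)+\sum_Pw_F(P)\ge\tau_\Lambda(J)+\sum_Pw_F(P).
\]

Suppose that $P$ joins $u,u'\in S$. By eq.~(\ref{trail}) the number
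$w_F(P)+a(u)+a(u')$ is non-negative. By eq.~(\ref{parity}) and
Proposition \ref{charge}(a) it is congruent modulo $2$ to
\[
c(u)+a(u)+c(u')+a(u')\equiv1 .
\]
Therefore $w_F(P)\ge1-a(u)-a(u')$.

Suppose that $P$ has an end outside $\Lambda$. A disc $X\subset\Lambda$
contributes to eq.~(\ref{trail}) only if it contains an end $u\in S$ of
$P$, and such discs contribute at most $a(u)$. Every other contributing
disc is a boundary disc. It contributes to at most one trail, so by
eq.~(\ref{bdry}) these discs give at most $CL$ in total. At most $4L$
elements of $S$ are ends of such trails. Summing over the trails proves
the lemma.
\end{pf}

\subsection{Neutral perturbations}

The term $\frac12|S|$ is absent for suitable neutral sets. We call four
plaquettes $(u,u',v,v')$ a {\it good quadruple} if $u,u'$ are positive
ports, $v,v'$ are negative ports, and no tight circuit surrounds two of
them. They then lie in four different cells.

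\begin{lemma}
\label{flow}
For every good quadruple there is a real function $z$ on the links, with
finite support, such that $m+z\ge0$, $z(\delta D)=-1$ for the four cells
$D$ of the quadruple, and $z(\delta D)=0$ for all other cells.
\end{lemma}

The proof is in appendix \ref{appB}.

\begin{lemma}
\label{upper}
Consider good quadruples in $\Lambda=\Lambda_L$ whose functions
$z_1,\dots,z_k$ have disjoint supports, and let $S$ be the set of their
plaquettes. Then
\begin{equation}
\tau_\Lambda(J^S)\le\tau_\Lambda(J)-a(S)+CL .
\end{equation}
\end{lemma}

\begin{pf}
The function $m'=m+\sum_jz_j$ on the links is non-negative, and
$m'(\delta D)$ equals one minus the number of quadruples that meet $D$.
So each cell contains at most one element of $S$. Call the cells that
contain one {\it removed}.

Restrict $m'$ to the finitely many links of the cells that meet
$\Lambda$. It is a fractional matching that avoids the removed cells and
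saturates all the other cells meeting $\Lambda$. The graph of cells is
bipartite, so its matching polytope is integral \cite{Sch}. Hence there
is a matching $M$ with the same two properties.

Form a set $A$ of allowed bonds as the union of:
\begin{itemize}
\item the matching $M$;
\item $A^D_e$, for each cell $D$ that meets $\Lambda$ and is matched by
  a link $e$;
\item $A^D_e$, for each removed cell $D$, where $e$ is any link at the
  port in $S\cap D$;
\item the bonds of a fixed regular $F$ that have both ends outside all
  cells.
\end{itemize}
By eq.~(\ref{inner}), $\partial A$ agrees with $\Phi\triangle S$ on
$\Lambda$.

Every active disc $X$ has $|A\cap\delta X|\le1$. Indeed, on the bonds
touching a cell that meets $\Lambda$, the set $A$ is contained in a
regular $F^e$. Any other cell is touched by at most one bond of $A$.
Outside the cells, $A$ is contained in $F$. Moreover, if $X$ contains a
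port $u\in S$, then $\delta X$ contains the chosen link $e\in E_L$ at
$u$. This is the only bond of $F^e$ in $\delta X$, and it is not in $A$,
so $A\cap\delta X$ is empty. Since $\ell=w$ on $A$,
\[
\tau_\Lambda(J^S)\le w(A\cap E_L)=\sum_Xy_X|A\cap E_L\cap\delta X|
\le\sum_{X:\,\delta X\cap E_L\ne\emptyset}y_X-a(S).
\]
The last sum is at most $\tau_\Lambda(J)+CL$, by eqs.~(\ref{EJ}) and
(\ref{bdry}).
\end{pf}

\subsection{The Imry-Ma argument}

A neutral perturbation can be made in one step or as two charged steps,
and the two bounds disagree by an amount proportional to $|S|$. There
is no contradiction yet, because the second charged step starts from a
modified sample. We now arrange that this sample is typical.

\medskip\noindent{\it A local pattern.} Take plaquettes $u,u',v,v'$ and
disjoint dual paths $\pi$ from $u$ to $u'$ and $\pi'$ from $v$ to $v'$.
Let $b=W(|\pi|+|\pi'|)$, and write $J^\pi$ for $J$ with the signs
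reversed on $\pi$. Define
\[
h_\pm(x,x';J)=\begin{cases}
1-a(x)-a(x')&\text{if $x$ and $x'$ are ports of sign $\pm$,}\\
-b&\text{otherwise.}\end{cases}
\]
This takes finitely many values, because at a port $a$ is a
half-integer not larger than $W$. Say that the quadruple is {\it
$R$-good} if it is good and its function $z$ can be supported within
distance $R$ of $u$. Put
\begin{align*}
g_1(J)&=h_+(u,u';J),\qquad g_2(J)=h_-(v,v';J^\pi),\\
g_3(J)&=\begin{cases}-a(u)-a(u')-a(v)-a(v')&\text{if the quadruple is $R$-good,}\\
b&\text{otherwise.}\end{cases}
\end{align*}

The plaquettes, the paths and $R$ can be chosen so that
$g_1+g_2-g_3=2$ with positive probability. To see this, start from a
plaquette $u$ that is a positive port with positive probability, and
let $u'$ be a distant $\Gamma_0$-translate of it. By mixing and (P2),
with positive probability both are positive ports and no tight circuit
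surrounds both. Fix such a pair and $\pi$, and choose $v,v',\pi'$ in the
same way for the negative sign.

Now translate $(v,v',\pi')$ to infinity by elements of $\Gamma_0$; this
does not change $b$. By mixing and (P2), the probability that the
quadruple is good stays bounded away from zero. The probability that
$h_-(v,v';J^\pi)\ne h_-(v,v';J)$ tends to zero. Indeed $h_-$ agrees with
a function of finitely many couplings outside an event of arbitrarily
small probability. The translates of that function eventually do not
involve $\pi$, and by (A) the law of $J^\pi$ has a bounded density with
respect to $\PP$. We fix a sufficiently distant translate, and then take
$R$ large using Lemma \ref{flow}. This proves the claim.

By martingale convergence there are a finite set $B$ of bonds and a
configuration $\xi$ on $B$ such that
\begin{equation}
\Delta:=\EE\big[g_1+g_2-g_3\,\big|\,J_B=\xi\big]>0 .
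\label{Delta}
\end{equation}
We may take $B$ to contain $\pi$, $\pi'$ and all bonds within distance
$R$ of $u$. Put $q_0=\PP(J_B=\xi)$ and $q_1=\PP(J_B=\xi^\pi)$. Both are
positive by (A). All these objects are now fixed.

\medskip\noindent{\it A sparse modification.} In the interior of
$\Lambda=\Lambda_L$ place $n$ disjoint $\Gamma_0$-translates $B_k$ of
$B$, where $\kappa L^2\le n\le CL^2$ and $\kappa>0$ depends only on $B$.
A subscript $k$ denotes translation to $B_k$. Fix $K>0$ and mark each
block independently with probability $\epsilon=K/L$. Let $\cS$ be the
set of marked blocks on which $J$ shows the pattern $\xi$. Let $J_1$ be
obtained from $J$ by reversing the signs on $\pi_k$ for all $k\in\cS$.
Let $J_2$ be obtained from $J_1$ by reversing them on $\pi'_k$ for all
$k\in\cS$.

The law of $J_1$ is absolutely continuous with respect to $\PP$, so our
lemmas apply to it. Almost surely,
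\begin{align}
\tau_\Lambda(J_1)-\tau_\Lambda(J)&\ge\sum_{k\in\cS}g_{1,k}(J)-CL,
\label{s1}\\
\tau_\Lambda(J_2)-\tau_\Lambda(J_1)&\ge\sum_{k\in\cS}h_-(v_k,v'_k;J_1)-CL,
\label{s2}\\
\tau_\Lambda(J_2)-\tau_\Lambda(J)&\le\sum_{k\in\cS}g_{3,k}(J)+CL .
\label{s3}
\end{align}
For the first two inequalities, apply Lemma \ref{lower} to the blocks in
which both plaquettes are ports of the required sign. For the third,
apply Lemma \ref{upper} to the blocks with an $R$-good quadruple. In
each case the remaining blocks are modified afterwards, and each of them
changes $\tau_\Lambda$ by at most $b$.

The sums in eqs.~(\ref{s1}) and (\ref{s3}) have expectations $\epsilon
nq_0\,\EE[g_1|J_B=\xi]$ and $\epsilon nq_0\,\EE[g_3|J_B=\xi]$. For
eq.~(\ref{s2}), condition on $k\in\cS$. Then $J_1$ equals $\xi^\pi$ on
$B_k$, and the other blocks are modified independently. In each of them
a probability $\epsilon q_0$ is moved from $\xi$ to $\xi^\pi$. The law
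of $J_1$ outside $B_k$ therefore has a density $f$ with respect to $\PP$
such that
\begin{equation}
\EE f^2=\big[1+\epsilon^2(q_0+q_0^2/q_1)\big]^{n-1}\le e^{C'K^2},
\label{L2}
\end{equation}
where $C'$ depends on $\xi$ but not on $L$. This is where we use that
the dimension is two.

Approximate $h_-$ in $L^2(\PP)$ by a bounded function of finitely many
couplings. By eq.~(\ref{L2}) and the Cauchy-Schwarz inequality, the
error in its conditional expectation can be made arbitrarily small,
uniformly in $L$ and $k$. The approximating function is affected by the
modifications of the other blocks only with probability $O(\epsilon)$.
Hence, at fixed $K$ and uniformly in $k$,
\[
\EE\big[h_-(v_k,v'_k;J_1)\,\big|\,k\in\cS\big]\longrightarrow
\EE\big[h_-(v,v';J)\,\big|\,J_B=\xi^\pi\big]=\EE[g_2\,|\,J_B=\xi]
\qquad(L\to\infty).
\]

We add eqs.~(\ref{s1}) and (\ref{s2}), compare with eq.~(\ref{s3}), and
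take expectations. The result is
\[
\epsilon nq_0\,(\Delta+o(1))\le3CL .
\]
Since $\epsilon n\ge\kappa KL$, letting $L\to\infty$ gives $\kappa
Kq_0\Delta\le3C$. The constant $K$ is arbitrary and $\Delta>0$, so this
is a contradiction. The events (i) and (ii) cannot both have
probability zero, and Theorems \ref{thm1} and \ref{thm2} are proved.

\section{Discussion}

The proof isolates three ingredients. Odd couplings and even
coordination give the parity relation (\ref{parity}). A symmetry that
exchanges the two colours forces $t=1/2$. Random signs in two dimensions
exclude the resulting conserved charge. Each ingredient is missing in a
familiar model for which the conclusion of Theorem \ref{thm2} fails.
Parity is missing in the strongly diluted $\pm J$ model, whose non-zero
bonds do not percolate. The symmetry is missing in the kagome
antiferromagnet, where the two colours are the triangles and the
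hexagons. The disorder is missing in the triangular antiferromagnet,
whose ground states form a dimer model with no large tight circuits.

For the replica CVM the result shows that a solution with bounded
spin-glass susceptibility is qualitatively wrong at low enough
temperature on these lattices, however accurate its energy may be.
Ref.~\cite{RLMR} also studied the hexagonal lattice. Its coordination
number is odd, and our argument does not apply there. Nor does it apply
to couplings of mixed parity, such as $\pm1,\pm2$.

Our bound is far from the behaviour observed numerically. We prove that
the correlations at $T=0$ are not summable, whereas for symmetric $\pm
J$ couplings on the square lattice they appear to tend to about $0.4$ at
large distance \cite{THM}. We obtain no rate for the growth of
$\chi_{SG}$, because the size of the pattern $\xi$ is not controlled.
Since Theorem \ref{thm1} is a lower bound, it is compatible with a
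transition at positive temperature, as it must be for a strong
ferromagnetic bias. For symmetric couplings it shows that, if there is
no such transition, then the susceptibility diverges exactly at $T=0$.

The low-temperature specific heat, also discussed in Ref.~\cite{RLMR},
remains open. The power law proposed in Ref.~\cite{THM} is driven by
entropy differences between large rigid structures. Theorem \ref{thm2}
shows that large, almost rigid structures exist. A lower bound on their
entropy fluctuations would be the next step.

\appendix

\section{The Covariant Packing}
\label{appA}

We prove Proposition \ref{dual}. Hypotheses (P1) and (P2) are not used
here.

\subsection{Densities and weak duality}

Fix a plaquette $o$. For a covariant non-negative family $g_X$ indexed
by non-empty finite sets of plaquettes, define its density by
\[
\cM[g_X]=\EE\sum_{X\ni o}g_X/|X| .
\]
A bond is regarded as a set of two plaquettes. The discrete group
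$\Gamma$ acts transitively on the plaquettes. The mass-transport
principle \cite{LP} therefore shows that, for a covariant non-negative
family $g_{X,Y}$, the families $\sum_Yg_{X,Y}$ and $\sum_Xg_{X,Y}$ have
the same density.

A {\it packing} is a covariant family $y_X\ge0$, indexed by discs, that
vanishes unless $X$ is odd and satisfies $\ell_e\le w_e$. An odd disc
has $m(\delta X)\ge1$, so
\begin{equation}
\cM[y_X]\le\cM[y_X\,m(\delta X)]=\cM[m_e\ell_e]\le\cM[m_ew_e]=:{\cal E}.
\label{weak}
\end{equation}
A packing with density ${\cal E}$ gives equality throughout, and hence
has properties (a) and (b). We call such a packing {\it optimal}.

\subsection{Reduction to discs}

Let $Z$ be a finite odd set. The bonds of $\delta Z$ decompose into
circuits, and a plaquette lies in $Z$ exactly when an odd number of
these circuits surround it. So at least one of them bounds an odd disc.
To {\it reduce} a weight on $Z$ means to divide it equally among all the
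odd discs whose boundary is contained in $\delta Z$. This operation is
covariant, preserves the total weight, and does not increase any
$\ell_e$.

Suppose also that every plaquette outside $Z$ can be joined to infinity
by a dual path avoiding $Z$. Such a path crosses no circuit in $\delta
Z$, so all the resulting discs lie inside $Z$. For the same reason, if
$Z$ lies in a box, then so do the resulting discs.

\subsection{Existence of an optimal packing}

Let $\s$ be a ground state, and replace it on $V_L$ by a configuration
that attains $\tau_\Lambda$. Outside $E_L$ this affects at most $CL$
bonds, and it cannot lower the energy. Hence $w(F\cap
E_L)\le\tau_\Lambda+CL$, and $\EE\tau_\Lambda\ge|\Lambda|{\cal E}-CL$.

Cover the plane, up to strips of unit width, by translates of
$\Lambda_L$ with period $L+1$. Their sets of bonds are disjoint. In each
of them take a maximizer in eq.~(\ref{EJ}), chosen by the same rule from
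the local couplings, and reduce it to discs. The resulting family is
covariant under a subgroup of $\Gamma$ of finite index. Its average over
the cosets is a packing of density at least ${\cal E}-C/L$.

Every packing satisfies $0\le y_X\le W$. The packings therefore form a
compact set in the product of the weak-$*$ topologies of
$L^\infty(\PP)$. The discs with $|\delta X|>r$ contribute to the density
at most
\[
r^{-1}\cM[y_X|\delta X|]=r^{-1}\cM[\ell_e]\le C/r ,
\]
and only finitely many discs containing $o$ have $|\delta X|\le r$. Thus
$\cM[y_X]$ is continuous on the set of packings, and so is
$\cM[3^{-|X|}y_X]$. It follows that the optimal packings form a
non-empty compact set. Choose one that maximizes $\cM[3^{-|X|}y_X]$.

\subsection{Uncrossing}

We show that this packing has property (c). Say that two active discs
$X,Y$ {\it overlap} if they intersect and neither contains the other.
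For such a pair put
\[
\{Z_1,Z_2\}=\begin{cases}\{X\cap Y,\ X\cup Y\}&\text{if $X\cap Y$ is odd,}\\
\{X\setminus Y,\ Y\setminus X\}&\text{otherwise.}\end{cases}
\]
Both sets are odd, and $1_{\delta Z_1}+1_{\delta Z_2}\le1_{\delta
X}+1_{\delta Y}$.

Suppose that $|X|\le|Y|$. One of the two new sets is $X\cap Y$ or
$X\setminus Y$, and it has fewer than $|X|$ elements. Its complement is
$X^c\cup Y^c$ or $X^c\cup Y$, which is connected and infinite. Its
reduction therefore produces only discs of size at most $|X|-1$. Note
that
\begin{equation}
3^{-(|X|-1)}>3^{-|X|}+3^{-|Y|}.
\label{gain}
\end{equation}

If overlapping pairs occur with positive probability, then for some $r$
they occur with $|X|,|Y|\le r$. For all such unordered pairs
simultaneously, remove the weight $\lambda y_Xy_Y$ from each of $X$ and
$Y$, give that weight to each of $Z_1$ and $Z_2$, and reduce. A disc of
size at most $r$ overlaps a bounded number of discs of size at most $r$.
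So for small $\lambda>0$ the new weights are non-negative and form a
packing. By mass transport its density is still ${\cal E}$. By
eq.~(\ref{gain}) it has a strictly larger value of $\cM[3^{-|X|}y_X]$.
This contradicts the choice of $y$ and proves (c).

\section{The Flow between Four Cells}
\label{appB}

We prove Lemma \ref{flow}. Give capacities to the bonds of the dual
graph as follows.
\begin{itemize}
\item A link $e$ has infinite capacity from its positive to its
  negative end, and capacity $m_e$ in the opposite direction.
\item A bond with both ends in the same cell has infinite capacity in
  both directions. So does an allowed bond with both ends outside all
  cells.
\item Every other bond has capacity zero. These bonds have $m_e=0$.
\end{itemize}
We look for a flow inside a large box $\Lambda$ whose net outflow at
each plaquette is
\[
\beta=1_v+1_{v'}-1_u-1_{u'} .
\]
Its values on the links, measured from the positive to the negative end,
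then form the required function $z$.

Fix dual paths $Q$ from $v$ to $u$ and $Q'$ from $v'$ to $u'$. By (P1)
we can choose $\Lambda$ so large that it contains them, and that no
self-avoiding lattice path with $m<2$ contains both a bond of $Q\cup Q'$
and a boundary site of $\Lambda$.

If the flow does not exist, the max-flow min-cut theorem \cite{Sch}
gives a set $U\subset\Lambda$ such that the capacity from $U$ to
$\Lambda\setminus U$ is less than $\beta(U)\le2$. Let $A$ be the set of
bonds between $U$ and $\Lambda\setminus U$. Since the capacity is
finite, no bond of $A$ has both ends in one cell, and every allowed bond
of $A$ is a link with its negative end in $U$. The capacity is therefore
$m(A)$, and
\begin{equation}
m(A)<\beta(U)\le2 .
\label{cut}
\end{equation}

Orient the bonds of $A$, as bonds of the original lattice, with $U$ on
their left. At every interior site of the box, equally many of them
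enter and leave. So $A$ decomposes into directed circuits and directed
paths between boundary sites. The number $\beta(U)$ is the signed number
of crossings of $A$ by $Q$ and $Q'$. The paths between boundary sites
are not crossed, by eq.~(\ref{cut}) and the choice of $\Lambda$. A
circuit $\gamma$ with interior $X$ contributes $\pm\beta(X)$. We claim
that
\begin{equation}
m(\gamma)\ge|\beta(X)| .
\label{circ}
\end{equation}

We may assume that $X$ contains one of the four ports. Cells are
connected and $\gamma$ has no bond inside a cell, so each cell lies
inside $X$ or outside it. The allowed bonds of $\gamma$ are links, and
their inner ends all have the same sign. Every regular $F$ is a perfect
matching of the cells. Hence $|F\cap\gamma|$ is the absolute difference
between the numbers of positive and negative cells in $X$. This integer
does not depend on $F$, and so it equals $m(\gamma)$. It is positive,
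because the infinite cluster $\cH$ meets $X$.

If $m(\gamma)\ge2$, eq.~(\ref{circ}) is clear. If $m(\gamma)=1$, then
$\gamma$ is tight. Since the quadruple is good, $X$ then contains only
one of the four ports, and eq.~(\ref{circ}) holds again. Summing over
the circuits gives $m(A)\ge\beta(U)$, in contradiction with
eq.~(\ref{cut}). Therefore the flow exists.

\end{document}
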